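\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Limits of layerwise adaptivity for neural ODEs:\\ an exponential worst-case depth barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many freely placed layers a residual network needs, in the worst case, to come within a fixed tolerance of the optimal value of an $H^1$-regularized neural ODE for binary classification. Let $T\ge1$ be the horizon, let $\lambda\le1$ be the regularization parameter, and suppose that $\Lambda=\sqrt{T/\lambda}$ is large. For input and output matrices of norm at most one, inputs of norm at most $e^{\Lambda}$ and a bounded initial loss, a uniform grid with $e^{C\Lambda}$ layers suffices at every width. We construct data for which no grid with at most $e^{c\Lambda}$ layers suffices. For smooth rectifiers such as SiLU and GELU, the examples have width four and inputs in the unit ball. For $\tanh$, they have either width four and exponentially large inputs, or inputs in the unit ball and exponentially large width. In each example, a control with small regularization cost makes the neural ODE classify all samples correctly. Yet on every grid below the barrier, zero is the unique global minimizer of the discrete problem and all dual-weighted residuals vanish.
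\end{abstract}

\section{Introduction}

A residual network can be read as a time discretization of a controlled differential equation, and its training as the numerical solution of an optimal control problem \cite{chen,haber}. For binary classification with data $(x_0^i,y^i)$, $y^i\in\{-1,1\}$, and the cross-entropy $\ell(s)=\log(1+e^{-s})$, we consider
\begin{equation}\label{OCP}
\begin{aligned}
&\inf\ \J(\theta):=\frac1m\sum_{i=1}^m\ell\big(y^i\,\Wout x^i(T)\big)+\frac\lambda2\norm{\theta}_{H^1(0,T)}^2\quad\text{over }\theta=(W,b),\\
&\text{subject to:}\quad \dot x^i=\sigma(Wx^i+b),\quad x^i(0)=\Win x_0^i .
\end{aligned}
\end{equation}
Hinterm\"uller, Hinze and Korolev \cite{HHK} use the optimal value $\J^\star$ of \eqref{OCP} as a goal for network design. Every time grid with $K$ intervals yields a residual network with $K$ layers and an optimal value $\J_\tau^\star$. Building on the dual-weighted residual (DWR) method \cite{becker,kraft}, they represent the goal error in the form
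\begin{equation}\label{DWR}
\J^\star-\J_\tau^\star=\frac12\sum_{k=1}^K\big(\rho^k_{\mathrm{adj}}+\rho^k_{\mathrm{grad}}+\rho^k_{\mathrm{state}}\big)+R,
\end{equation}
drop the remainder $R$, and insert layers where the weighted residuals are large. In their experiments, this works well for moderate $\lambda$ and becomes less reliable as $\lambda$ decreases.

Here we ask how far any such method can go: ``With a perfect optimizer and a perfect insertion rule, how many layers does it take to reach the goal?'' Let $K_{\min}$ be the smallest number of intervals of a grid with $|\J^\star-\J^\star_\tau|\le1/8$. The grid may depend on the data in any way. We assume that $T\ge1$, $0<\lambda\le1$ and $\norm{\Win},\norm{\Wout}\le1$, and that
\[
\Lambda:=\sqrt{T/\lambda}
\]
exceeds an absolute constant. The activation is $\tanh$ or a smooth rectifier in the sense of Section~\ref{sec:setting}. Among tasks with $\norm{x_0^i}\le e^\Lambda$ and $\J(0)\le2$, the answer is
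\begin{equation}\label{law}
e^{c\sqrt{T/\lambda}}\ \le\ \sup_{\text{tasks}}K_{\min}\ \le\ e^{C\sqrt{T/\lambda}}
\end{equation}
with absolute constants $c,C>0$. The upper bound is achieved by uniform grids and is independent of the width and of $m$. In the worst case, adaptivity can therefore improve on it only by a constant factor in the exponent.

The lower bound holds with planar inputs and width four, the dimensions of the Swiss roll experiment in \cite{HHK}. For smooth rectifiers, these inputs lie in the unit ball. For $\tanh$ with inputs in the unit ball, we obtain the lower bound $e^{c\Lambda}$ at exponentially large width, $e^{c\sqrt\Lambda}$ at width at most $\sqrt\Lambda$, and $\Lambda^{d/2-11}$ at fixed width $d\ge23$ as $\Lambda\to\infty$.

Our examples show more than slow convergence. On every grid below the barrier, the discrete objective grows quadratically away from $\theta_\tau=0$, so the optimally trained network has learned nothing. All residuals in \eqref{DWR} then vanish, whatever weights are used, and the dropped remainder is the entire error. The reason is that a continuous control can store $m$ labels in short pauses along a short path in parameter space. The resulting signal is polynomially small in $m$, and amplifying it costs an $H^1$ norm of order only $\log m/\sqrt T$. A network with few layers has too few parameters to store the same labels.

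We are not aware of an earlier depth lower bound for \eqref{OCP} in terms of $\lambda$. Thorpe and van Gennip \cite{thorpe} prove that optimal values converge under $H^1$-type regularization, for fixed data and regularization. A DWR method with piecewise linear controls and an exactly integrated state is developed in \cite{krishnanunni}. For a given ODE and a sufficiently fine initial grid, rate optimality of adaptive explicit time stepping is proved in \cite{feischl}, and lower bounds of order $1/K$ for quantized residual recursions appear in \cite{soltanalian}. It is known from \cite{nochetto} that DWR estimators with approximate weights can badly underestimate the error; in our examples exact weights fail too. Interpolation by neural ODEs is studied in \cite{ruiz,alvarez}, polynomial weight bounds for memorization by narrow ReLU networks in \cite{hernandez}, and counting lower bounds for memorization in \cite{yang}.

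Several of our tools are borrowed. Accumulating a shallow network in extra coordinates is the register idea of \cite{kidger}. Forming products from finite differences of the activation goes back to \cite{mhaskar,lin}, and we combine it with the Lagrange basis of \cite{nicolaides}. The discrete lower bound joins a Lipschitz covering argument, as in \cite{marion}, with the likelihood union bound of minimum complexity estimation \cite{barron}. The upper bound is a standard Gr\"onwall argument with explicit constants.

The paper is organized as follows. Section~\ref{sec:setting} fixes the setting and provides stability estimates, and Section~\ref{sec:upper} proves the upper bound. In Section~\ref{sec:fit} we construct the continuous controls, and in Section~\ref{sec:discrete} we analyze the discrete problem on all grids at once. Section~\ref{sec:barrier} contains the main results and their consequences for the DWR indicator. We close with open questions.

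\section{Neural ODEs and residual networks}\label{sec:setting}

Throughout, $T\ge1$ and $0<\lambda\le1$, so that $\Lambda\ge1$, $T\le\Lambda^2$ and $1/\lambda\le\Lambda^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The threshold $\Lambda_0$ is also absolute and will be enlarged finitely many times. Vectors carry the Euclidean norm and $\Win,\Wout$ the spectral norm. We identify $\theta=(W,b)\in\R^{d\times d}\times\R^d$ with a vector in $\R^{d^2+d}$ and set $\U:=H^1(0,T;\R^{d^2+d})$, with $\norm\theta_\U^2=\int_0^T\norm\theta^2+\norm{\dot\theta}^2\,dt$.

The activation acts componentwise and always satisfies
\begin{equation}\label{act}
\sigma\in C^3(\R),\qquad\sigma(0)=0,\qquad|\sigma'|,\,|\sigma''|,\,|\sigma'''|\le2 .
\end{equation}
This covers $\tanh$. Writing $s_+=\max\{s,0\}$, we call $\sigma$ a \emph{smooth rectifier} if, in addition,
\begin{equation}\label{rect}
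\sigma(s)-\sigma(-s)=s\ \text{ and }\ |\sigma(s)-s_+|\le1\ \text{ on }\R,\qquad\sigma'\ge\tfrac12\ \text{ on }[0,\infty).
\end{equation}
Examples are the shifted softplus $\log((1+e^s)/2)$, the SiLU $s/(1+e^{-s})$, and the GELU $s\Phi(s)$, where $\Phi$ is the standard normal distribution function. By \eqref{act}, the field $f(v,\theta):=\sigma(Wv+b)$ obeys
\begin{equation}\label{field}
\begin{aligned}
\norm{f(v,\theta)}&\le2\norm\theta(1+\norm v),\\
\norm{f(v,\theta)-f(w,\vartheta)}&\le2\norm\theta\norm{v-w}+2\norm{\theta-\vartheta}(1+\norm w).
\end{aligned}
\end{equation}
The loss $\ell$ is positive, decreasing, convex and $1$-Lipschitz, with $\ell(0)=\log2$.

We use the fully discrete problem of \cite{HHK}. Given a grid $0=t_0<\dots<t_K=T$, let $I_k=(t_{k-1},t_k)$, $h_k=t_k-t_{k-1}$ and $h=\max_kh_k$. Let $\U_\tau\subset\U$ be the space of continuous piecewise linear controls. A control $\theta_\tau\in\U_\tau$, with midpoint values $\bar\theta^k=\frac12(\theta_\tau(t_{k-1})+\theta_\tau(t_k))$, defines the residual network
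\begin{equation}\label{resnet}
x_\tau^0=\Win x_0,\qquad x_\tau^k=x_\tau^{k-1}+h_kf(x_\tau^{k-1},\bar\theta^k),\quad k=1,\dots,K.
\end{equation}
The objective $\J_\tau(\theta_\tau)$ is obtained from \eqref{OCP} by replacing each terminal state by the corresponding $x_\tau^K$. We put $\J^\star=\inf_\U\J$ and $\J_\tau^\star=\inf_{\U_\tau}\J_\tau$.

A \emph{task} consists of the data and the matrices $\Win\in\R^{d\times d_{\mathrm{in}}}$ and $\Wout\in\R^{1\times d}$. It is \emph{admissible} if
\[
\norm{\Win}\le1,\qquad\norm{\Wout}\le1,\qquad\max_i\norm{x_0^i}\le e^\Lambda,\qquad\J(0)\le2 .
\]
It is \emph{normalized} if the first two conditions hold and all inputs lie in the unit ball. Normalized tasks are admissible because $\ell(-1)<2$. For admissible tasks, both infima can be restricted to $\mathcal B:=\{\theta\in\U:\norm\theta_\U\le2/\sqrt\lambda\}$. Every $\theta\in\U$ satisfies
\begin{equation}\label{embedding}
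\norm\theta_\infty^2\le\frac1T\int_0^T\norm\theta^2\,dt+2\int_0^T\norm\theta\norm{\dot\theta}\,dt\le2\norm\theta_\U^2 .
\end{equation}
Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{ball}
\norm\theta_\infty\le3\Lambda,\qquad\int_0^T\norm\theta\,dt\le2\Lambda,\qquad\int_0^T\norm{\dot\theta}\,dt\le2\Lambda\qquad\text{for }\theta\in\mathcal B .
\end{equation}

To handle all grids at once, we treat the step sizes as parameters. Let $\mathcal P(K,d)$ be the set of tuples $\pi=(\Win,\Wout,(h_k)_{k\le K},(\bar\theta^k)_{k\le K})$ with $\norm{\Win},\norm{\Wout}\le1$ and
\[
h_k\ge0,\qquad\sum_kh_k=T,\qquad\max_k\norm{\bar\theta^k}\le3\Lambda,\qquad\sum_kh_k\norm{\bar\theta^k}\le3\Lambda .
\]
We write $s_\pi(x_0):=\Wout x_\tau^K$ for the score computed by \eqref{resnet}, and use the norm
\[
\norm\pi_*:=\max\Big\{\norm{\Win},\ \norm{\Wout},\ \sum_k|h_k|,\ \max_k\norm{\bar\theta^k}\Big\}.
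\]

\begin{proposition}[Stability]\label{prop:stab}
Let $\pi,\tilde\pi\in\mathcal P(K,d)$ and $X:=2e^{7\Lambda}$. Then the following holds.
\begin{enumerate}
\item If $\norm{x_0}\le e^\Lambda$, then $1+\norm{x_\tau^k}\le X$ for all $k$, and $|s_\pi(x_0)-s_{\tilde\pi}(x_0)|\le e^{C\Lambda}\norm{\pi-\tilde\pi}_*$.
\item If $\varrho:=\max_k\norm{\bar\theta^k}\le1/T$, then $\norm{D^3s_\pi(x_0)}\le CT\varrho^3$ for all $x_0\in\R^{d_{\mathrm{in}}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{field}, layer $k$ multiplies $1+\norm{x_\tau^{k-1}}$ by at most $1+2h_k\norm{\bar\theta^k}$. The product of these factors is at most $e^{6\Lambda}$, which proves the state bound. Put $\zeta=\norm{\pi-\tilde\pi}_*$ and $e_k=\norm{x_\tau^k-\tilde x_\tau^k}$. Then $e_0\le X\zeta$, and \eqref{field} yields
\[
e_k\le(1+2h_k\norm{\bar\theta^k})e_{k-1}+2Xh_k\zeta+6\Lambda X|h_k-\tilde h_k| .
\]
Hence $e_K\le e^{6\Lambda}X(1+2T+6\Lambda)\zeta$. The scores differ by at most $e_K+X\zeta$, and the first claim follows from $T\le\Lambda^2$.

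For $j=1,2,3$, the $j$-th derivative of $f(\cdot,\bar\theta^k)$ maps $(w_1,\dots,w_j)$ to the componentwise product of $\sigma^{(j)}(Wv+b)$ and $Ww_1,\dots,Ww_j$. Its multilinear norm is thus at most $2\varrho^j$. Let $S_j^k$ be the supremum of the norm of the $j$-th derivative of $x_0\mapsto x_\tau^k$. Then $S_1^0\le1$, $S_2^0=S_3^0=0$, and the chain rule gives
\begin{align*}
S_1^k&\le(1+2h_k\varrho)S_1^{k-1},\\
S_2^k&\le(1+2h_k\varrho)S_2^{k-1}+2h_k\varrho^2(S_1^{k-1})^2,\\
S_3^k&\le(1+2h_k\varrho)S_3^{k-1}+6h_k\varrho^2S_1^{k-1}S_2^{k-1}+2h_k\varrho^3(S_1^{k-1})^3 .
\end{align*}
Since $\prod_k(1+2h_k\varrho)\le e^2$, we obtain in turn $S_1^k\le e^2$, $S_2^k\le CT\varrho^2\le C\varrho$ and $S_3^k\le CT\varrho^3$.
\end{proof}

\section{A priori error estimation}\label{sec:upper}

We first record what can be achieved without adaptivity.

\begin{proposition}\label{prop:upper}
For every admissible task and every grid, $|\J^\star-\J_\tau^\star|\le e^{C\Lambda}h$. In particular, uniform grids satisfy $|\J^\star-\J_\tau^\star|\le e^{C\Lambda}/K$.
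\end{proposition}
\begin{proof}
Both values lie in $[0,2]$, so we may assume $h\le1$. Let $\theta\in\mathcal B$, and let $\theta_\tau$ be its nodal interpolant. On $I_k$ we have $\norm{\theta-\bar\theta^k}\le\frac12\int_{I_k}\norm{\dot\theta}\,dt$. By \eqref{ball},
\[
\sum_k\int_{I_k}\norm{\theta-\bar\theta^k}\,dt\le\Lambda h,\qquad\text{and hence}\qquad\sum_kh_k\norm{\bar\theta^k}\le3\Lambda .
\]
For the exact trajectory $x$ of a sample, Gr\"onwall's inequality gives $1+\norm{x(t)}\le X$, and so $\norm{\dot x}\le6\Lambda X$. By \eqref{field}, the errors $e_k=\norm{x(t_k)-x_\tau^k}$ satisfy $e_0=0$ and
\[
e_k\le(1+2h_k\norm{\bar\theta^k})e_{k-1}+12\Lambda Xh\,h_k\norm{\bar\theta^k}+2X\int_{I_k}\norm{\theta-\bar\theta^k}\,dt .
\]
Therefore
\begin{equation}\label{euler}
e_K\le e^{6\Lambda}X(36\Lambda^2+2\Lambda)h\le e^{C\Lambda}h,
\end{equation}
and the data terms of $\J(\theta)$ and $\J_\tau(\theta_\tau)$ differ by at most this amount.

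Moreover, $\norm{\dot\theta_\tau}_{L^2}\le\norm{\dot\theta}_{L^2}$ and $\norm{\theta-\theta_\tau}_{L^2}\le h\norm{\dot\theta}_{L^2}$. Thus $\norm{\theta_\tau}_\U\le(1+h)\norm\theta_\U$, and interpolation increases the regularizer by at most $6h$. This proves $\J_\tau^\star\le\J^\star+e^{C\Lambda}h$. For the reverse inequality, apply \eqref{euler} to controls in $\U_\tau\cap\mathcal B$, which are their own interpolants. Finally, $h\le\Lambda^2/K$ on uniform grids.
\end{proof}

\section{Fitting arbitrary labels with neural ODEs}\label{sec:fit}

In this section, $d=d_{\mathrm{in}}+2$ and $r:=\Lambda/2000$. We split the state as $x=(u,z_1,z_2)$ with $u\in\R^{d_{\mathrm{in}}}$ and choose
\begin{equation}\label{inout}
\Win x_0=(x_0,0,0),\qquad\Wout x=(z_1-z_2)/\sqrt2 .
\end{equation}
We call $g(u)=\sum_{j=1}^Nc_j\,\sigma(a_j\cdot u+b_j)$ a \emph{short ridge sum} if $\sum_j|c_j|\le1/32$ and the closed polygon through $0,(a_1,b_1),\dots,(a_N,b_N),0$ has length at most $1/100$. There is no restriction on $N$. The neural ODE can compute the sign of such a function at small cost, even where the function is exponentially small.

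\begin{proposition}[Recording and amplification]\label{prop:record}
Let $\sigma$ be $\tanh$ or a smooth rectifier, and let $\Lambda\ge\Lambda_0$. Suppose that a short ridge sum $g$ satisfies $y^ig(u^i)\ge e^{-r/2}$ at points $u^1,\dots,u^m$. Then there is $\theta\in\U$ with $\theta=0$ on $[0,T/8]$ and $\frac\lambda2\norm\theta_\U^2\le1/200$ such that the trajectories with $x^i(T/8)=(u^i,0,0)$ satisfy $y^i\,\Wout x^i(T)\ge T/3$.
\end{proposition}
\begin{proof}
All entries of $\theta$ that we do not specify are zero. Since $\sigma(0)=0$, a coordinate does not move while its row of $(W,b)$ vanishes.

We first record $g$. Let $L\le1/100$ be the length of its polygon. Starting at time $T/8$, we make two passes, each of duration $1/16$. In the first pass,
\[
\dot z_1=\sigma\big(a(t)\cdot u+b(t)\big),
\]
where $(a,b)$ runs through the polygon at speed $32L$, pauses at the $j$-th vertex for the time $(c_j)_+$, and rests at $0$ for the remaining time. The travel takes time $1/32$, and the pauses take at most $1/32$. In the second pass we drive $z_2$ in the same way, with pauses $(-c_j)_+$. The travel contributes equally to $z_1$ and $z_2$, so afterwards
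\[
z:=z_1-z_2=g(u).
\]
Both passes end by time $T/4$. They contribute at most $64L^2+L^2/8\le65L^2$ to $\norm\theta_\U^2$.

Next we amplify. Let $\omega$ rise linearly from $0$ at time $T/4$ to $\omega_0:=8r/T$ at time $3T/8$, and then stay constant. On $[T/4,T]$ we use $\dot z_1=\sigma(\omega z)$ and $\dot z_2=\sigma(-\omega z)$. Here $\norm{\theta(t)}=2\omega(t)$, so this phase contributes at most $4\omega_0^2(T+8/T)\le2304\,r^2/T$ to $\norm\theta_\U^2$. The control is continuous and piecewise linear, and
\[
\frac\lambda2\norm\theta_\U^2\le\frac{65}{2\cdot100^2}+\frac{1152}{2000^2}\le\frac1{200}.
\]

The function $\psi(s)=\sigma(s)-\sigma(-s)$ equals $2\tanh s$ or $s$. It is odd, and $\psi(s)\ge\min\{s,1\}$ for $s\ge0$. Along the $i$-th trajectory, $Z=y^iz$ solves $\dot Z=\psi(\omega Z)$ with $Z(T/4)\ge e^{-r/2}$, so $Z$ is nondecreasing. Suppose that $\omega_0Z(T/2)<1$. Then $\dot Z\ge\omega_0Z$ on $[3T/8,T/2]$, whence
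\[
\omega_0Z(T/2)\ge\omega_0\,e^{r}e^{-r/2}\ge8re^{r/2}/\Lambda^2\ge1
\]
for $\Lambda\ge\Lambda_0$, a contradiction. Therefore $\dot Z\ge1$ on $[T/2,T]$, and $Z(T)/\sqrt2\ge T/(2\sqrt2)\ge T/3$.
\end{proof}

We apply this to three families of $m=8M$ inputs. The constant $c_0\in(0,1/6000]$ is fixed in the next proposition, and $|\cdot|$ denotes the sum of the entries of a multi-index.
\begin{enumerate}
\item[(a)] $\sigma$ is a smooth rectifier, $d=4$ and $\log M\le c_0\Lambda$. The inputs are $x_0^i=\frac1{2m}(i,m)$, $i=1,\dots,m$.
\item[(b)] $\sigma=\tanh$, $d=4$ and $\log M\le c_0\Lambda$. The inputs are $x_0^i=1600\,(i,m)$, $i=1,\dots,m$.
\item[(c)] $\sigma=\tanh$, $d=\nu+5$ and $M=\binom{\nu+q}{q}$, where $\nu\ge1$, $q\ge2$ is even, and $q(q+\log M)\le c_0\Lambda$. The inputs are the points $(\iota,\beta)/(q+3)$ with $\iota\in\{0,1\}^3$, $\beta\in\mathbb N_0^\nu$ and $|\beta|\le q$.
\end{enumerate}
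In (a) and (c), the inputs lie in the unit ball. In (b), their norm is at most $e^\Lambda$ for $\Lambda\ge\Lambda_0$.

\begin{proposition}\label{prop:fit}
There is an absolute constant $c_0\in(0,1/6000]$ such that the following holds for $\Lambda\ge\Lambda_0$. For each of the families (a)--(c) and every choice of labels, some $\theta\in\U$ satisfies $\frac\lambda2\norm\theta_\U^2\le1/50$ and $y^i\,\Wout x^i(T)\ge T/3$ for all $i$. In particular,
\begin{equation}\label{contvalue}
\J^\star\le\ell(T/3)+\frac1{50}<\log2-\frac18 .
\end{equation}
\end{proposition}
\begin{proof}
The last inequality holds because $\ell(1/3)<0.541$ and $\log2>0.693$. Put $\kappa=1/400$. In (a) and (b) we have $m\le8e^{r/3}$.

\emph{Family (a).} We use $[0,T/8]$ to spread the inputs. There, let $W=\operatorname{diag}(\mu,\mu,0,0)$ and $b=0$, where $\mu$ is the symmetric tent function of height $32r/T$ on this interval. Then $\int\mu\,dt=2r$, and the contribution to the regularizer is
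\[
\lambda\Big(\frac{32r}T\Big)^2\Big(\frac T{24}+\frac{32}T\Big)\le\frac{33\cdot32^2}{2000^2}\le\frac1{100}.
\]
Both components of $u$ follow the scalar equation $\dot\xi=\sigma(\mu\xi)$, which fixes $0$. Let $\xi_j$ be the value at time $T/8$ of its solution starting from $j/(2m)$, for $0\le j\le m$. Since $\sigma'\ge1/2$ on $[0,\infty)$, we have $\xi_0=0$ and $\xi_j-\xi_{j-1}\ge e^r/(2m)$. The $i$-th input has moved to $u^i=(\xi_i,\xi_m)$.

For $0\le j<m$, take $a_j=\kappa(1,-\xi_j/\xi_m)$ and $b_j=0$, so that $a_j\cdot u^i=\kappa(\xi_i-\xi_j)$. The polygon has length at most $(2+\sqrt2)\kappa\le1/100$. Write the piecewise linear interpolant of $(0,0),(\kappa\xi_1,y^1),\dots,(\kappa\xi_m,y^m)$ as $s\mapsto\sum_{j<m}\hat c_j(s-\kappa\xi_j)_+$. Its slopes have modulus at most $1600\,me^{-r}$. Hence $\sum_j|\hat c_j|\le3200\,m^2e^{-r}\le1/32$ for $\Lambda\ge\Lambda_0$. Thus $g(u)=\sum_j\hat c_j\sigma(a_j\cdot u)$ is a short ridge sum, and \eqref{rect} gives $|g(u^i)-y^i|\le1/32$. We continue with the control of Proposition~\ref{prop:record}. Both parts vanish at $T/8$, and the total cost is at most $1/100+1/200$.

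\emph{Family (b).} For $1\le j\le m+1$, take $a_j=\kappa(1,-(j-\frac12)/m)$ and $b_j=0$, so that $a_j\cdot x_0^i=4(i-j)+2$. These vertices lie in order on a segment of length $\kappa$ and have norm at most $3\kappa/2$. The polygon therefore has length at most $4\kappa=1/100$. Put
\[
G_j(u)=\tanh(a_j\cdot u)-\tanh(a_{j+1}\cdot u),\qquad j=1,\dots,m .
\]
At $x_0^i$, these functions are positive, their sum telescopes to at most $2$, and $G_i(x_0^i)=2\tanh2\ge3/2$. Hence $g=\frac1{64m}\sum_jy^jG_j$ is a short ridge sum with $y^ig(x_0^i)\ge1/(64m)\ge e^{-r/2}$. Proposition~\ref{prop:record} applies with $u^i=x_0^i$.

\emph{Family (c).} Put $n=q+3$, which is odd and at least $5$. Define $\chi_l(u)=nu_l$ for $1\le l\le d_{\mathrm{in}}$, and $\chi_0(u)=n-n\sum_lu_l$. At every input, the values $\chi_0,\dots,\chi_{d_{\mathrm{in}}}$ are nonnegative integers with sum $n$. Fix $i$, and let $A_1,\dots,A_n$ be the affine functions
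\[
\chi_l-j,\qquad0\le l\le d_{\mathrm{in}},\quad j=0,\dots,\chi_l(x_0^i)-1 .
\]
At $x_0^i$, they take values in $[1,n]$. At any other input, some $\chi_l$ is smaller than $\chi_l(x_0^i)$, so one of them vanishes. Each has a coefficient vector of norm at most $n\sqrt d$. With $N=2^nm$ and $\delta=(200Nn^2\sqrt d)^{-1}$, set
\begin{align*}
G_i(u):={}&\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}\tanh\Big(\delta\sum_{j\in S}A_j(u)\Big)\\
={}&\delta^n\prod_{j=1}^nA_j(u)\int_{[0,1]^n}\tanh^{(n)}\Big(\delta\sum_{j=1}^ns_jA_j(u)\Big)\,ds .
\end{align*}
Then $G_i$ vanishes at all inputs other than $x_0^i$. At $x_0^i$, the argument of $\tanh^{(n)}$ lies in $[0,\delta n^2]\subset[0,2^{-n}/200]$. By Appendix~\ref{app}, $\varsigma\tanh^{(n)}\ge1$ on this interval, where $\varsigma=(-1)^{(n-1)/2}$. Hence $\varsigma G_i(x_0^i)\ge\delta^n$.

The function $g=\frac{\varsigma}{32N}\sum_iy^iG_i$ consists of $N$ ridge terms. Their coefficients have modulus $1/(32N)$, and their vertices have norm at most $\delta n^2\sqrt d=1/(200N)$. So $g$ is a short ridge sum, and $y^ig(x_0^i)\ge\delta^n/(32N)\ge\delta^{n+1}$. Since $d\le M+4$,
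\[
(n+1)\log(1/\delta)\le Cq(q+\log M)\le Cc_0\Lambda\le r/2
\]
once $c_0$ is small enough. Proposition~\ref{prop:record} applies again with $u^i=x_0^i$.
\end{proof}

\section{The discrete problem on arbitrary grids}\label{sec:discrete}

We now choose labels from which no shallow residual network can profit. A \emph{cell} is a family of eight points
\[
x_\iota=x_{(0,0,0)}+\iota_1w_1+\iota_2w_2+\iota_3w_3,\qquad\iota\in\{0,1\}^3,
\]
where the edges satisfy $\norm{w_l}\le10^4$ and may be parallel. Each of the families (a)--(c) is a disjoint union of $M$ cells. In (a) and (b), the $j$-th cell has the indices $i=8j-7+\iota_1+2\iota_2+4\iota_3$. In (c), a cell is obtained by fixing $\beta$. To the point $x_{j,\iota}$ of the $j$-th cell we assign the label
\begin{equation}\label{labels}
y_{j,\iota}=\varepsilon_j(-1)^{|\iota|},\qquad\varepsilon_j\in\{-1,1\}.
\end{equation}
The alternation within the cells will rule out small controls, and the choice of the signs $\varepsilon_j$ will rule out the others.

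\begin{proposition}[Quadratic growth on all grids]\label{prop:growth}
Let $\sigma$ satisfy \eqref{act}, and let $\Lambda\ge\Lambda_0$. Suppose that the inputs form $M$ cells and have norm at most $e^\Lambda$. Let $K_\star\ge1$ and $d_\star\ge d_{\mathrm{in}}$ be integers with $\Lambda^8K_\star d_\star^2\le M$. Choose the signs in \eqref{labels} independently and uniformly. Then, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{growth}
\J_\tau(\theta_\tau)\ge\log2+\frac\lambda4\norm{\theta_\tau}_\U^2
\end{equation}
holds simultaneously for all widths $d\le d_\star$, all $\Win,\Wout$ of norm at most one, all grids with $K\le K_\star$, and all $\theta_\tau\in\U_\tau$.
\end{proposition}
\begin{proof}
If $\theta_\tau\notin\mathcal B$, then $\frac\lambda4\norm{\theta_\tau}_\U^2>1$, and \eqref{growth} follows from $\ell>0$. Let $\theta_\tau\in\mathcal B$. Since $\bar\theta^k$ is the mean of $\theta_\tau$ over $I_k$, the bounds \eqref{ball} show that its network belongs to $\mathcal P(K,d)$. We pad it with steps of length zero and with zero rows and columns. This gives an element $\pi$ of $\mathcal P:=\mathcal P(K_\star,d_\star)$ with the same score. For $\pi\in\mathcal P$, define
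\[
\bar s_j(\pi):=\frac18\sum_\iota(-1)^{|\iota|}s_\pi(x_{j,\iota}),\qquad E(\pi):=\frac1M\sum_{j=1}^M\ell\big(\varepsilon_j\bar s_j(\pi)\big).
\]
By convexity of $\ell$, the data term of $\J_\tau$ is at least $E(\pi)$. It therefore suffices to show
\begin{equation}\label{suff}
E(\pi)\ge\log2-\frac\lambda4\norm{\theta_\tau}_\U^2 .
\end{equation}

We begin with small controls. Up to sign, $8\bar s_j(\pi)$ is an average of $D^3s_\pi[w_1,w_2,w_3]$, where $w_1,w_2,w_3$ are the edges of the $j$-th cell. By \eqref{embedding} and Proposition~\ref{prop:stab}(2), there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{cubic}
|\bar s_j(\pi)|\le C_1T\norm{\theta_\tau}_\U^3\qquad\text{whenever }\norm{\theta_\tau}_\U\le\frac1{2T}.
\end{equation}
Put $\varrho_0:=1/(4C_1\Lambda^2)\le1/(2T)$. If $\norm{\theta_\tau}_\U\le\varrho_0$, then $|\bar s_j(\pi)|\le\frac\lambda4\norm{\theta_\tau}_\U^2$. As $\ell$ is $1$-Lipschitz, \eqref{suff} follows for every choice of signs.

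If $\norm{\theta_\tau}_\U>\varrho_0$, then $\frac\lambda4\norm{\theta_\tau}_\U^2\ge2\gamma$ with $\gamma:=1/(128C_1^2\Lambda^6)$. It remains to prove that $E\ge\log2-2\gamma$ on all of $\mathcal P$ with the stated probability. The loss satisfies $e^{-\ell(s)}+e^{-\ell(-s)}=1$. For fixed $\pi$, independence therefore gives $\mathbb E\,e^{-ME(\pi)}=2^{-M}$, however large the scores are. By Markov's inequality,
\begin{equation}\label{markov}
\mathbb P\big(E(\pi)\le\log2-\gamma\big)\le e^{-M\gamma}.
\end{equation}

By Proposition~\ref{prop:stab}(1), $E$ is $e^{C\Lambda}$-Lipschitz on $\mathcal P$ for every choice of signs. With this $C$, let $\zeta=\gamma e^{-C\Lambda}$, and let $\mathcal N$ be a maximal $\zeta$-separated subset of $\mathcal P$. The set $\mathcal P$ lies in a ball of radius $3\Lambda^2$ in a normed space of dimension at most $5K_\star d_\star^2$. Comparing volumes, we get
\[
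|\mathcal N|\le(1+6\Lambda^2/\zeta)^{5K_\star d_\star^2}\le\exp(C_2\Lambda K_\star d_\star^2)\le\exp(C_2M\Lambda^{-7})
\]
with an absolute constant $C_2$. By \eqref{markov}, the probability that $E\le\log2-\gamma$ at some point of $\mathcal N$ is at most
\[
\exp\Big[-M\Lambda^{-7}\Big(\frac{\Lambda}{128C_1^2}-C_2\Big)\Big]\le\exp(-M\Lambda^{-7})\le e^{-\Lambda}
\]
for $\Lambda\ge\Lambda_0$. Every point of $\mathcal P$ is within distance $\zeta$ of $\mathcal N$. Outside this event, we thus have $E\ge\log2-2\gamma$ on $\mathcal P$.
\end{proof}

\begin{remark}\label{rem:exact}
Proposition~\ref{prop:growth} also holds with $\J(\theta_\tau)$ in place of $\J_\tau(\theta_\tau)$, that is, when the state equation is integrated exactly as in the analysis of \cite{krishnanunni}. To see this, insert nodes until $K=K_\star$ and use the nodal values of $\theta_\tau$ as parameters instead of the midpoint values. The dimension is then at most $7K_\star d_\star^2$. Splitting each interval into $N$ equal parts gives a network in $\mathcal P(NK_\star,d_\star)$ that depends $1$-Lipschitz continuously on these parameters. The Lipschitz bound of Proposition~\ref{prop:stab} and the estimate \eqref{cubic} do not depend on $N$, so by \eqref{euler} they pass to the exact flow. The proof uses nothing else about the scores.
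\end{remark}

\section{The depth barrier and the dual-weighted residual indicator}\label{sec:barrier}

Combining the last two sections gives our main result.

\begin{proposition}[Depth barrier]\label{prop:main}
Let $\Lambda\ge\Lambda_0$, and consider one of the families (a)--(c) with the matrices \eqref{inout}. There are labels of the form \eqref{labels} for which the task is admissible and the following holds. On every grid with
\begin{equation}\label{threshold}
K\le\frac{M}{\Lambda^8d^2},
\end{equation}
the unique global minimizer of $\J_\tau$ is $\theta_\tau=0$, and
\[
\J_\tau^\star-\J^\star\ \ge\ \log2-\ell(T/3)-\frac1{50}\ >\ \frac18 .
\]
\end{proposition}
\begin{proof}
Since $\Wout\Win=0$, we have $\J(0)=\J_\tau(0)=\log2$, and the task is admissible. Let $K_\star$ be the integer part of the right-hand side of \eqref{threshold}. We may assume $K_\star\ge1$. Proposition~\ref{prop:growth} with $d_\star=d$ provides labels for which \eqref{growth} holds. Hence zero is the unique minimizer and $\J_\tau^\star=\log2$. The bound \eqref{contvalue} holds for all labels, and in particular for these.
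\end{proof}

It remains to choose $M$. Recall that $K_{\min}$ is the least number of intervals of a grid with $|\J^\star-\J_\tau^\star|\le1/8$. The next statement contains \eqref{law}.

\begin{proposition}[Worst-case depth]\label{prop:law}
Let $T\ge1$, $0<\lambda\le1$ and $\Lambda=\sqrt{T/\lambda}\ge\Lambda_0$.
\begin{enumerate}
\item If $\sigma$ satisfies \eqref{act}, every admissible task has $K_{\min}\le e^{C\Lambda}$.
\item For every smooth rectifier, some normalized task of width $4$ has $K_{\min}>e^{c\Lambda}$.
\item For $\tanh$, some admissible task of width $4$ has $K_{\min}>e^{c\Lambda}$. So does some normalized task of width at most $e^{\Lambda}$.
\item For $\tanh$, some normalized task of width at most $\sqrt\Lambda$ has $K_{\min}>e^{c\sqrt\Lambda}$. If $d\ge23$ is fixed and $\Lambda$ is large depending on $d$, some normalized task of width $d$ has $K_{\min}>\Lambda^{d/2-11}$.
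\end{enumerate}
In (2)--(4), the conclusion of Proposition~\ref{prop:main} holds for all grids up to the stated depth.
\end{proposition}
\begin{proof}
The first claim follows from Proposition~\ref{prop:upper}. For the others, we bound the right-hand side of \eqref{threshold} from below.

The tasks of width $4$ come from (a) and (b) with $M=\lfloor e^{c_0\Lambda}\rfloor$.

For the normalized task in (3), use (c) with $q=4$ and $\nu=\lfloor e^{c_0\Lambda/20}\rfloor$. Then $\nu^4/24\le M\le(\nu+1)^4$. Hence $q(q+\log M)\le\frac45c_0\Lambda+28\le c_0\Lambda$, and $M/(\Lambda^8d^2)\ge c\nu^2/\Lambda^8$ is exponentially large in $\Lambda$.

For (4), use (c) with $q$ the largest even integer not exceeding $\sqrt{c_0\Lambda/3}$. If $\nu\le q$, then $M\le4^q$, and so $q(q+\log M)\le3q^2\le c_0\Lambda$. The choice $\nu=q$ gives $d\le\sqrt\Lambda$ and $M\ge2^q$, which proves the first assertion. For fixed $d$ and large $\Lambda$, the choice $\nu=d-5\le q$ gives $M\ge(q/\nu)^\nu$. Then $M/(\Lambda^8d^2)$ is at least $\Lambda^{(d-21)/2}$ times a positive constant depending only on $d$, which proves the second.
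\end{proof}

We finally examine the error representation \eqref{DWR} on these tasks. Let $\bx_\tau$ and $F$ collect the discrete states and the fields of all samples, and let $l$ be the data term as a function of the terminal states. The discrete adjoint is given by
\[
\bp_\tau^K=l'(\bx_\tau^K),\qquad\bp_\tau^{k-1}=\bp_\tau^k+h_kD_1F(\bx_\tau^{k-1},\bar\theta^k)^*\bp_\tau^k .
\]
We view $\bx_\tau$ and $\bp_\tau$ as piecewise constant functions with values $\bx_\tau^{k-1}$ and $\bp_\tau^k$ on $I_k$, and write $\jump{\cdot}^k$ for the jump at $t_k$. For weights $\boldsymbol w$ and $\varphi$, the local residuals of \cite{HHK} are
\begin{align*}
\rho^k_{\mathrm{state}}[\boldsymbol w]&=-\int_{I_k}\big(F(\bx_\tau,\theta_\tau),\boldsymbol w\big)\,dt+\big(\jump{\bx_\tau}^k,\boldsymbol w(t_k^-)\big),\\
\rho^k_{\mathrm{adj}}[\boldsymbol w]&=-\int_{I_k}\big(D_1F(\bx_\tau,\theta_\tau)^*\bp_\tau,\boldsymbol w\big)\,dt-\big(\jump{\bp_\tau}^{k-1},\boldsymbol w(t_{k-1}^+)\big),\\
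\rho^k_{\mathrm{grad}}[\varphi]&=\int_{I_k}\lambda(\theta_\tau,\varphi)+\lambda(\dot\theta_\tau,\dot\varphi)+\big(D_2F(\bx_\tau,\theta_\tau)^*\bp_\tau,\varphi\big)\,dt .
\end{align*}

\begin{proposition}[Vanishing residuals]\label{prop:dwr}
Consider a task and a grid as in Proposition~\ref{prop:main}. At the global discrete minimizer, all local residuals vanish for all weights. Consequently, the remainder in \eqref{DWR} is $R=\J^\star-\J_\tau^\star$, and $|R|>1/8$.
\end{proposition}
\begin{proof}
The minimizer is $\theta_\tau=0$, and $F(\cdot,0)=0$ and $D_1F(\cdot,0)=0$. Hence the state and the adjoint are constant in time, which settles the first two residuals. All scores are zero and $\ell'(0)=-1/2$, so the adjoint of the $i$-th sample is $p^i=-\frac{y^i}{2m}\Wout^\top$. The weight and bias components of $D_2F(\bx_\tau,0)^*\bp_\tau$ are
\[
\sigma'(0)\sum_ip^i(\Win x_0^i)^\top\qquad\text{and}\qquad\sigma'(0)\sum_ip^i .
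\]
By \eqref{labels}, the sums of $y^i$ and of $y^ix_0^i$ vanish on every cell. Both components are therefore zero, and so is the third residual.
\end{proof}

\begin{remark}
Symmetric data easily produce stationary points with vanishing residuals, but a better optimizer may escape from such points. Here there is no better discrete solution to find. With exact optimization on an initial grid satisfying \eqref{threshold}, D\"orfler marking selects the empty set, and the adaptive algorithm of \cite{HHK} stops at once. Any other marking rule returns the value $\log2$ as long as \eqref{threshold} holds. So does a reference computation on a uniformly refined grid, unless that grid exceeds the threshold.
\end{remark}

\begin{remark}\label{rem:width}
In (a) and (b) with $M=\lfloor e^{c_0\Lambda}\rfloor$, we may instead apply Proposition~\ref{prop:growth} with $K_\star=d_\star=\lfloor(M/\Lambda^8)^{1/3}\rfloor$. This gives one data set that the neural ODE of width four fits, while \eqref{growth} holds for all networks of depth and width up to $e^{c\Lambda}$. The input and output matrices may be trained as well, subject to the norm bound one.
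\end{remark}

\section{Conclusion and outlook}

For large $T/\lambda$ and the activations considered here, the worst-case depth needed to reach the goal of an admissible task within $1/8$ is $\exp(\Theta(\sqrt{T/\lambda}))$. This is true for uniform grids and for optimally placed layers alike. By Remarks~\ref{rem:exact} and~\ref{rem:width}, the barrier persists under exact time integration and under subexponential increases of the width. Below it, the DWR indicator can vanish at the global discrete minimizer although the goal error has order one. A convergence theory with moderate constants must therefore restrict the data or the architecture further.

Our examples concern the training objective, use random labels, and come with constants that we have not optimized. They do not contradict the gains observed in \cite{HHK} on structured data at moderate $\lambda$.

We leave three questions open. (i) For $\tanh$ at fixed width with inputs in the unit ball, our lower bound is polynomial in $\Lambda$, with degree growing linearly in $d$, while the upper bound is exponential. We do not know the true order in this case. (ii) Our lower bounds concern a fixed tolerance. We do not know whether the goal error can remain of size $e^{c\Lambda}/K$ on all grids as $K\to\infty$. (iii) It would be useful to find verifiable conditions on the data under which the remainder in \eqref{DWR} is dominated by the residuals at depths polynomial in $\Lambda$.

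\appendix
\section{Odd derivatives of the hyperbolic tangent}\label{app}

Let $n\ge5$ be odd and $\varsigma=(-1)^{(n-1)/2}$. We show that $\varsigma\tanh^{(n)}\ge1$ on $[0,2^{-n}/200]$. Expanding the partial fraction series $\tanh s=\sum_{j\ge0}2s/\big(s^2+(j+\frac12)^2\pi^2\big)$ at zero gives
\[
\varsigma\tanh^{(n)}(0)=2\,n!\sum_{j\ge0}\big((j+\tfrac12)\pi\big)^{-n-1}\ge2\,n!\,(2/\pi)^{n+1}.
\]
For real $s$ and $|t|\le1$, we have
\[
|\tanh(s+\mathrm it)|^2=\frac{\sinh^2s+\sin^2t}{\sinh^2s+\cos^2t}\le\tan^21<4 .
\]
Cauchy's estimate on discs of radius one yields $|\tanh^{(n+1)}|\le2(n+1)!$ on $\R$. On $[0,2^{-n}/200]$, the function $\tanh^{(n)}$ thus differs from its value at zero by at most
\[
\frac{(n+1)!\,2^{-n}}{100}=n!\,(2/\pi)^{n+1}\cdot\frac{\pi}{200}\,(n+1)(\pi/4)^n\le n!\,(2/\pi)^{n+1},
\]
where we used $(n+1)(\pi/4)^n\le\sum_{j\ge0}(\pi/4)^j<5$. Hence $\varsigma\tanh^{(n)}\ge n!\,(2/\pi)^{n+1}$ on this interval. The last expression exceeds $1$ for $n=5$ and increases with $n$.

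\end{document}
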